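# The Price of Influence in Zero-Sum Opt-Out Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear value function approximation is stable in the opt-out game of Lagoudakis and Parr, where two players can end a Markov chain but cannot steer it. This paper determines how much steering can be allowed. Suppose that actions may rescale transition probabilities by factors in $[1-\beta,1+\beta]$, that the effective horizon is $H=1/(1-\gamma)$, and that the value function is bounded by 1 and lies exactly in the span of $d$ known basis functions. We prove that every algorithm needs $\exp(\Omega(\min\{\beta^2H,\sqrt d\}))$ queries to the model to reach a small constant accuracy. This holds with two actions per player and an opponent who cannot steer at all. For fixed accuracy, $\mathrm{poly}(d,H)\exp(O(\beta^2H))$ queries suffice. Thus, at any small fixed accuracy, polynomial query complexity is possible exactly when $\beta=O(\sqrt{\log H/H})$. Simultaneous moves are essential: if the players have two actions, take turns, and only the agent steers, then polynomially many queries suffice for every $\beta$. Our upper bounds count exact queries to the model and do not bound computation.

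## 1 Introduction

Opt-out games are a two-player, simultaneous move version of optimal stopping. The players watch a Markov chain, and at each step their joint action determines whether the game ends and with what payoff. Lagoudakis and Parr (2002) introduced these games to model business partners who hold buy-out options. They showed that the guarantees of Tsitsiklis and Van Roy (1999) for linear value function approximation carry over from one player to two.

These guarantees require that the players have no effect on the chain. For partners in a business, this can be only approximately true. We therefore give the players a small *influence* $\beta$, meaning that their actions can change each transition probability by a fraction $\beta$ of itself. We ask how large $\beta$ can be, relative to the effective horizon $H=1/(1-\gamma)$, before value function approximation stops working.

A short argument shows that the original analysis extends to $\gamma^2(1+\beta^2)<1$, or roughly $\beta<\sqrt{2/H}$. Our main result is that no algorithm can go much further. Even if the value function is exactly linear in $d$ known basis functions, estimating it to a small constant accuracy takes $\exp(\Omega(\min\{\beta^2H,\sqrt d\}))$ queries. In the hard games, each player has two actions, the dynamics are known, queries are answered without noise, and the opponent can only stay or opt out. We also match the exponent $\beta^2H$, up to a constant factor, for fixed accuracy and exactly linear value functions. The influence that the contraction argument tolerates is therefore within a factor $O(\sqrt{\log H})$ of what any method with polynomial query complexity can tolerate.

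The lower bound depends on simultaneous play. We show that if the players have two actions and take turns, and the opponent cannot steer, then an exactly linear value function can be estimated with polynomially many queries, however strong the agent's influence. Without influence, the same analysis covers stopping and opting out. With influence, there is an exponential gap between them.

Earlier work has studied related limits in single-agent problems. For a fixed policy, Mou et al. (2020) and Amortila et al. (2023) characterize how much approximation error must be amplified. In our games the approximation error is zero. Lower bounds exponential in the horizon are known without basis functions (Kearns et al., 2002) and under Lipschitz assumptions (Belomestny, 2026). The closest results concern Markov decision processes (MDPs) with linear optimal value functions. Weisz et al. (2021a) prove an exponential lower bound using exponentially many actions. Weisz et al. (2022) prove a bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ for fixed horizon $H$, using $\min\{d^{1/4},H^{1/2}\}$ actions. The number of actions must grow when the optimal state value function is linear, since the TensorPlan algorithm then has polynomial query complexity for any fixed number of actions (Weisz et al., 2021b). The hardness result of Kane et al. (2022) for a fixed number of actions concerns computation. Our result shows that letting an opponent opt out is enough to defeat every query-efficient algorithm for two-action MDPs.

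## 2 Opt-Out Games with Influence

A game has a finite state set $\mathcal S$, finite action sets for the agent and the opponent, a discount factor $\gamma\in(0,1)$, and a *reference chain* $P(s'|s)$. When the players choose $a$ and $o$ in state $s$, the agent receives $\mathcal R(s,a,o)$ from the opponent. The game then ends with probability $P_h(s,a,o)$, and otherwise moves to a state drawn from $p(\cdot|s,a,o)$. The game has *influence* $\beta\in[0,1]$ if

$$|p(s'|s,a,o)-P(s'|s)|\le\beta P(s'|s)\qquad\text{for all }s,a,o,s'.$$

Write $\mathrm{val}$ for the minimax value of a matrix game in mixed strategies. The value function $V^*$ is the unique fixed point of

$$(\mathcal TV)(s)=\mathop{\mathrm{val}}_{a,o}\Big[\mathcal R(s,a,o)+\gamma\,(1-P_h(s,a,o))\sum_{s'}p(s'|s,a,o)V(s')\Big].$$

The game of Lagoudakis and Parr is the case $\beta=0$, with rewards built from a halting reward and a continuation reward:

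$$\mathcal R(s,a,o)=P_h(s,a,o)\,\mathcal R_h(s,a,o)+(1-P_h(s,a,o))\,\mathcal R_c(s).\tag{1}$$

Our hard games have rewards of this form.

We will use two elementary facts. First, the value of a matrix game changes by at most the largest change in an entry, so

$$|\mathcal TV_1-\mathcal TV_2|(s)\le\gamma\max_{a,o}\sum_{s'}p(s'|s,a,o)\,|V_1-V_2|(s').\tag{2}$$

Second, the ratio $p/P$ has mean 1 and variance at most $\beta^2$ under $P(\cdot|s)$. Summing over the support of $P(\cdot|s)$,

$$\sum_{s'}P(s'|s)\Big(\frac{p(s'|s,a,o)}{P(s'|s)}\Big)^2\le1+\beta^2.\tag{3}$$

Given basis functions $\phi_1,\dots,\phi_d$, let

$$\mathcal B=\{V\in\mathrm{span}(\phi_1,\dots,\phi_d):\|V\|_\infty\le1\}.$$

A game is *realizable* if $V^*\in\mathcal B$. For a distribution $\nu$ on states, let $\|V\|_\nu^2=\sum_s\nu(s)V(s)^2$.

An algorithm is given the state and action sets, $\gamma$, $\beta$, the basis functions, a distribution $\nu$, and an accuracy $\epsilon\in(0,1)$. It may adaptively *query* any state $s$, which reveals $\mathcal R$, $P_h$, $p$ and $P$ at $s$, exactly and for all actions. It *solves* the game if, with probability at least $2/3$, it returns a function $\widehat V$ with $\|\widehat V-V^*\|_\nu\le\epsilon$. When $\nu$ is a point mass, this means estimating the value of one state. The cost of an algorithm is its worst-case number of queries. One query suffices to simulate a sampled transition, so our lower bound also applies to learning from samples.

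## 3 Stable Approximation with Small Influence

We first see how far the contraction argument reaches. Suppose that $P$ is irreducible with stationary distribution $\rho$. Let $\Pi_\rho$ be the $\rho$-weighted orthogonal projection onto the span of the basis functions, and let $\alpha=\gamma\sqrt{1+\beta^2}$.

**Theorem 3.1** *If $\alpha<1$, then in every such game with influence $\beta$, iteration of $\Pi_\rho\mathcal T$ converges to a unique fixed point $\widehat V$, and*

$$\|\widehat V-V^*\|_\rho\le\frac{\|V^*-\Pi_\rho V^*\|_\rho}{\sqrt{1-\alpha^2}}.$$

*If $\alpha>1$, the iteration can diverge in a realizable game with influence $\beta$.*

**Proof:** By (2), (3) and the Cauchy–Schwarz inequality,

$$|\mathcal TV_1-\mathcal TV_2|^2(s)\le\alpha^2\sum_{s'}P(s'|s)\,|V_1-V_2|^2(s').$$

Averaging over $\rho$ shows that $\mathcal T$, and hence $\Pi_\rho\mathcal T$, is $\alpha$-Lipschitz in $\|\cdot\|_\rho$. As in Tsitsiklis and Van Roy (1999), the Pythagorean theorem gives $\|\widehat V-V^*\|_\rho^2\le\alpha^2\|\widehat V-V^*\|_\rho^2+\|V^*-\Pi_\rho V^*\|_\rho^2$.

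For the second claim, let the states be the strings $h$ of at most $N$ signs, and let all rewards be zero. If $|h|<N$, the reference chain appends a fair sign, and the agent's action $a=\pm1$ changes its mean to $\beta a$. If $|h|=N$, the game ends, while the reference chain stays put or returns to the empty string with equal probability. Take the single basis function

$$\phi(h)=\prod_i\frac{1+\beta h_i}{\sqrt{1+\beta^2}}.$$

Then $\mathcal T\phi=\alpha\phi$ on strings shorter than $N$, and $\mathcal T\phi=0$ on the rest. The mean of $\phi^2$ at each length is 1, and the shorter strings have stationary mass $N/(N+2)$. Hence $\Pi_\rho\mathcal T(c\phi)=\frac{\alpha N}{N+2}c\phi$ for $c>0$. For large $N$ the iteration diverges, although $V^*=0$. ■

This example defeats only one method. We now turn to a construction that applies to all of them.

## 4 A Lower Bound for All Algorithms

**Theorem 4.1** *Suppose that $D=\min\{\sqrt d,\ \beta^2H/40\}\ge2$. There is a family of realizable games with influence $\beta$, sharing at most $d$ basis functions, such that:*

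1. *Each player has two actions, and $p$ does not depend on the opponent's action.*
2. *The games differ only in their rewards, which have the form (1) and lie in $[-2,2]$. The reference chain is irreducible and aperiodic.*
3. *Any algorithm that solves every game in the family with $\epsilon=1/500$ needs at least $\frac1{13}e^{D/4096}$ queries. This holds both when $\nu$ is the stationary distribution $\rho$ and when $\nu$ is the point mass at a specified state $s_0$.*

We borrow three ideas from Weisz et al. (2021a, 2022): a hidden vertex $w$ of a hypercube, values that are polynomials in $w$, and rewards that reveal $w$ only at rare states. Their constructions depend on a large action set. Ours uses a cycle in which steering turns a linear function of $w$ into a product of two linear functions, and an opt-out decision recovers this product from *smaller* linear functions. The gain offsets discounting, so the cycle can repeat forever.

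### 4.1 Opting Out and Steering

Mixed strategies are known to be capable of nonlinear arithmetic (see, e.g., Etessami & Yannakakis, 2008). We need only a square.

**Lemma 4.2** *If $k\ne0$ and $|t|\le|k|$, the matrix game with actions $a,o\in\{\pm1\}$ and payoff $t(2+a+o)+kao$ has value $2t-t^2/k$.*

**Proof:** If either player randomizes with mean $-t/k$, the expected payoff is $2t-t^2/k$ whatever the other does. ■

Let $n$ be the largest even integer not exceeding $D$, let $m$ be the least odd integer with $m\ge3/\beta^2$, and let $N=nm$. Then $m\le5/\beta^2$, $6\le N\le H/8$ and $H\ge80$, so

$$\gamma^{N+3}\ge1-\frac{N+3}{H}\ge\frac34.\tag{4}$$

A *sweep* is a sequence of $N$ coin tosses, divided into $n$ consecutive blocks of length $m$. Before each toss the agent picks $a=\pm1$, and the outcome is $\xi=\pm1$ with probability $(1+\beta a\xi)/2$. These are slightly controllable coins in the sense of Santha and Vazirani (1986). A complete history $h$ determines the vector $x(h)\in\{\pm1\}^n$ of block majorities.

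Let $\mu$ be the expected majority of a block when the agent always picks $+1$. Hoeffding's inequality gives $\mu\ge1-2e^{-m\beta^2/2}\ge1/2$. For $w,y\in\{\pm1\}^n$, write

$$u_y=\frac1n\,y^{\mathsf T}w.$$

**Lemma 4.3** *There are numbers $M_w(h)\in[-1,1]$, defined for all histories of length at most $N$ and affine in $w$, such that $M_w(\emptyset)=\mu$, $M_w(h)=u_{x(h)}$ for complete $h$, and, for incomplete $h$,*

$$M_w(h)=\max_{a=\pm1}\sum_{\xi=\pm1}\frac{1+\beta a\xi}{2}M_w(h\xi).\tag{5}$$

**Proof:** Let $h^j$ be the part of $h$ in block $j$, possibly empty. Let $g_a(h^j)$ be the expected majority of this block when its remaining tosses are independent with mean $\beta a$. Define

$$M_w(h)=\frac1n\sum_{j=1}^n w_j\,g_{w_j}(h^j).$$

Each term depends on a single sign $w_j$, so it is affine in $w$. The values at empty and complete histories are immediate.

Suppose that the next toss is in block $j$. For $a=w_j$, the sum in (5) equals $M_w(h)$ by the definition of $g$. The sum is affine in $a$ with slope

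$$\frac{\beta w_j}{2n}\big(g_{w_j}(h^j,+1)-g_{w_j}(h^j,-1)\big).$$

The difference in parentheses is nonnegative because majority is monotone. Thus $a=w_j$ attains the maximum. ■

### 4.2 The Base Game

We define a base game $G_0$ that does not depend on $w$. Except for a rest state $\bot$, each state $s$ has a level $\ell(s)$ and a scale

$$\kappa(s)=\tfrac15\gamma^{N+2-\ell(s)}\in[\tfrac3{20},\tfrac15].$$

Rewards and halting probabilities are zero unless specified. The states are of four kinds.

- **Sweep states** $(y,h)$, where $y\in\{\pm1\}^n\cup\{\circ\}$ and $|h|\le N$. Those with $y=\circ$ form the *opening* and have level $|h|+1$. The others have level $|h|$. We set $s_0=(\circ,\emptyset)$.
  - If $|h|<N$, the agent biases the next toss $\xi$ and the game moves to $(y,h\xi)$. The reference chain uses a fair toss.
  - If $|h|=N$ and $y\ne\circ$, a fair sign $\sigma$ is drawn and the game moves to the duel $\langle\sigma y,x(h),\sigma\rangle$.
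  - If $|h|=N$ and $y=\circ$, the game moves to the return state $[\bar x,x]$, where $x=x(h)$ and $\bar x$ is $x$ with its two halves exchanged.

- **Duels** $s=\langle y,x,\sigma\rangle$, where $y,x\in\{\pm1\}^n$ and $\sigma=\pm1$, at level $N+1$. Each player stays ($+1$) or opts out ($-1$), with
$$P_h(s,a,o)=\frac{2-a-o}{4},\qquad\mathcal R_0(s,a,o)=-\kappa(s)\frac{\sigma\mu}{128}\,ao.$$
The next state is $[y,x]$.

- **Return states** $[y,x]$, where $y,x\in\{\pm1\}^n$, at level $N+2$. The reward is $-\mu/80$. The game continues with probability $\frac34\gamma^{-(N+3)}$, which is at most 1 by (4). The next state is $(y,\emptyset)$, $(x,\emptyset)$ or $\bot$, each with probability $1/3$.

- **The rest state** $\bot$, where the game ends. The reference chain stays at $\bot$ or moves to $s_0$ with equal probability.

This game has influence $\beta$, and its reference chain is irreducible and aperiodic. Its rewards have the form (1). Indeed, a duel reward $kao$ is obtained by taking $\mathcal R_c=k$, with $\mathcal R_h=-3k$ if exactly one player opts out and $\mathcal R_h=k$ otherwise. All other rewards are independent of the actions.

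### 4.3 Candidate Value Functions

The hidden vector is $w=(\omega,b\omega)$, where $\omega\in\{\pm1\}^{n/2}$ and $b=\pm1$. Note that $u_{\bar x}=b\,u_x$. Let

$$c_w(y)=\frac18+\frac{u_y}{\mu}\quad(y\ne\circ),\qquad c_w(\circ)=\frac{1+b}{4}.$$

Define $V_w(\bot)=0$, and elsewhere $V_w=\kappa F_w$, where

$$\begin{aligned}
F_w(y,h)&=c_w(y)\,M_w(h),\\
F_w\langle y,x,\sigma\rangle&=\frac{u_y+u_x}{8}+\frac{\sigma(u_y+u_x)^2}{2\mu},\\
F_w[y,x]&=\frac{u_y+u_x}{4}.
\end{aligned}$$

Since $\mu\ge1/2$, we have $|F_w|\le17/4$ and $\|V_w\|_\infty\le17/20$. Let $\mathcal T_0$ be the operator of $G_0$, and let $r_w=V_w-\mathcal T_0V_w$ be the residual. The next lemma says that at any one state, almost every candidate satisfies the Bellman equation exactly.

**Lemma 4.4** *Fix a state $s$ and a sign $b$. For uniformly random $\omega$,*

$$\Pr[r_w(s)\ne0]\le\delta:=4e^{-n/4096}.$$

**Proof:** The residual at $\bot$ is zero. At a return state,

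$$\begin{aligned}
\mathcal T_0V_w[y,x]&=-\frac{\mu}{80}+\gamma\cdot\frac34\gamma^{-(N+3)}\cdot\frac13\cdot\frac{\gamma^{N+2}}5\big(\mu c_w(y)+\mu c_w(x)\big)\\
&=\frac{u_y+u_x}{20}=V_w[y,x].
\end{aligned}$$

Every transition $s\to s'$ from a sweep state or a duel raises the level by one, so $\gamma\kappa(s')=\kappa(s)$. At these states we may divide by $\kappa(s)$ and check the undiscounted equation for $F_w$.

Consider a complete sweep with $x=x(h)$. In the opening, $F_w[\bar x,x]=(1+b)u_x/4=F_w(\circ,h)$. Otherwise,

$$\frac12\sum_{\sigma=\pm1}F_w\langle\sigma y,x,\sigma\rangle=\frac{u_x}8+\frac{u_yu_x}{\mu}=F_w(y,h).$$

So the residual is zero in both cases.

At an incomplete sweep, Eq. (5) shows that the residual is zero whenever $c_w(y)\ge0$. This always holds in the opening, and it holds elsewhere if $|u_y|\le1/32$.

At a duel, the payoff matrix is that of Lemma 4.2 with $t=(u_y+u_x)/16$ and $k=-\sigma\mu/128$. If $|u_y|,|u_x|\le1/32$, then $|t|\le1/256\le|k|$, and the value $2t-t^2/k$ equals $F_w\langle y,x,\sigma\rangle$.

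Thus a nonzero residual at $s$ requires $|u_y|>1/32$ for one of at most two vectors $y$ determined by $s$. Now

$$u_y=\frac1n\sum_{j\le n/2}(y_j+by_{j+n/2})\,\omega_j,$$

and the squares of the coefficients sum to at most $2/n$. Hoeffding's inequality gives $\Pr[|u_y|>1/32]\le2e^{-n/4096}$. ■

Candidates with different values of $b$ are far apart.

**Lemma 4.5** *If $w$ has $b=1$ and $w'$ has $b=-1$, then $|V_w(s_0)-V_{w'}(s_0)|\ge3/80$ and $\|V_w-V_{w'}\|_\rho\ge3/640$.*

**Proof:** On the opening $O$, we have $V_{w'}=0$ and $V_w=\kappa M_w/2$. The first claim follows from $\kappa\ge3/20$ and $\mu\ge1/2$.

Consider the reference chain between successive visits to the set of return states. With probability $2/3$, it takes $N+3$ steps and avoids $O$. Otherwise it takes $N+4$ steps on average, of which $N+1$ are in $O$. Hence

$$\rho(O)=\frac{N+1}{3N+10}\ge\frac14.$$

Conditional on $O$, the length $i$ of $h$ is uniform on $\{0,\dots,N\}$ and its signs are independent and fair. Each untouched block contributes $\mu/n$ to $M_w(h)$. Each other block has a nonnegative expected contribution, since majority is monotone and has mean zero under fair tosses. Therefore

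$$\mathbb E_\rho[V_w\mid O]\ge\frac3{40}\cdot\frac{\mu}{N+1}\sum_{i=0}^N\frac{n-\lceil i/m\rceil}{n}=\frac{3\mu}{40}\cdot\frac{1+m(n-1)/2}{N+1}\ge\frac3{320}.$$

Finally, $\|V_w-V_{w'}\|_\rho\ge\sqrt{\rho(O)}\;\mathbb E_\rho[V_w\mid O]\ge3/640$. ■

### 4.4 The Hard Family

**Proof of Theorem 4.1:** Let $G_w$ be $G_0$ with $r_w(s)$ added to every reward at $s$. This preserves the form (1), and the rewards have magnitude at most $2(17/20+1/80)<2$. The operator of $G_w$ is $V\mapsto\mathcal T_0V+r_w$, so its value function is exactly $V_w$.

For each $s$, the number $V_w(s)$ is a linear combination of the monomials $b^i\prod_{j\in I}\omega_j$ with $i\in\{0,1\}$ and $|I|\le2$. There are $(n/2)^2+n/2+2\le n^2\le d$ such monomials. Their coefficients depend only on $s$, and we take these coefficients as the basis functions. Every $G_w$ is then realizable.

Suppose that an algorithm solves every $G_w$ with at most $q$ queries. Fix its random bits and run it on $G_0$, stopping it with an arbitrary output if it would exceed $q$ queries. This run defines at most $q$ states and one output, none of which depend on $w$. Since $3/640>2\epsilon$, Lemma 4.5 shows that for at least one value of $b$, this output is inaccurate for every $\omega$.

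Given that value of $b$, Lemma 4.4 shows that $G_w$ agrees with $G_0$ at all queried states with probability at least $1-q\delta$. In this event the two runs are identical. Averaging over uniform $(\omega,b)$ and over the random bits, the algorithm fails with probability at least $(1-q\delta)/2$. This must be at most $1/3$, so

$$q\ge\frac1{3\delta}=\frac{e^{n/4096}}{12}\ge\frac{e^{D/4096}}{13}.\qquad\blacksquare$$

The difficulty is not caused by large parameters. The weights are signs, and Parseval's identity shows that each feature vector has Euclidean norm at most 1.

Least squares policy iteration, as used by Lagoudakis and Parr, works with basis functions $\phi(s,a,o)$ for the entries $Q^*(s,a,o)$ of the matrix game defining $\mathcal TV^*$. The bound covers this architecture as well.

**Corollary 4.6** *The query bound of Theorem 4.1, divided by 3, also holds if $Q^*$, in place of $V^*$, is required to lie in the span of $d$ known basis functions.*

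**Proof:** Modify $G_0$ by adding $\gamma(1-P_h(s,a,o))\sum_{s'}p(s'|s,a,o)r_w(s')$ to each reward. The operator becomes $V\mapsto\mathcal T_0(V+r_w)$, with fixed point $V_w-r_w=\mathcal T_0V_w$, which is bounded by 1. Thus

$$Q^*(s,a,o)=\mathcal R_0(s,a,o)+\gamma(1-P_h(s,a,o))\sum_{s'}p(s'|s,a,o)V_w(s'),$$

which is linear in the same monomials. Since $r_w=0$ on the opening, the proof of Lemma 4.5 still applies. Each state has at most three successors, so the preceding argument works with $3\delta$ in place of $\delta$. ■

## 5 A Matching Upper Bound

To match the exponent $\beta^2H$, it is enough to check Bellman residuals along paths of the reference chain. Reusing random paths through likelihood ratios is a standard idea (see, e.g., Kearns et al., 1999). The following lemma converts such checks into error bounds, and we use it again in Section 6.

**Lemma 5.1** *Let $\bar p$ be a stochastic matrix, $B\subseteq\mathcal S$, and $\tau,\eta\ge0$. Suppose that $e:\mathcal S\to[0,2]$ satisfies $e\le\max\{\tau,\ \eta+\gamma\bar pe\}$ outside $B$. Let $\pi_L(s)$ be the probability that a $\bar p$-path of $L$ states, beginning with $s$, meets $B$. Then*

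$$e\le\tau+L\eta+2\gamma^L+2\pi_L.$$

**Proof:** The claim is trivial for $L=0$. For $L\ge1$ it holds on $B$, where $\pi_L=1$. Outside $B$ it follows by induction, since there $\pi_L=\bar p\,\pi_{L-1}$. ■

Below, $\tilde O$ hides factors polylogarithmic in $d$, $H$ and $1/\epsilon$.

**Theorem 5.2** *Realizable games with influence $\beta$, with any number of actions, can be solved with $\tilde O(dH/\epsilon^2)\cdot(4/\epsilon)^{\beta^2H}$ queries.*

**Proof:** Let

$$L=\lceil H\ln(4/\epsilon)\rceil,\qquad\eta=\frac{\epsilon}{4L},\qquad\zeta=\Big(\frac\epsilon8\Big)^2e^{-\beta^2L}.$$

The set $\mathcal B$ is the unit ball of a normed space of dimension at most $d$. It therefore has an $\eta/2$-net $\mathcal N\subseteq\mathcal B$, in the maximum norm, of size at most $(1+4/\eta)^d$. For $V\in\mathcal N$, let $B_V=\{s:|\mathcal TV-V|(s)>\eta\}$. One query to $s$ decides whether $s\in B_V$ for every $V$.

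Sample $\lceil\zeta^{-1}\ln(3|\mathcal N|)\rceil$ paths of $L$ states from the reference chain, starting from $\nu$ and ignoring termination. Return any $V\in\mathcal N$ such that no sampled path meets $B_V$. There is one, because $B_V$ is empty for the net point nearest to $V^*$. The number of queries is as claimed. By a union bound, with probability at least $2/3$ the returned $V$ has the property that a fresh reference path from $\nu$ meets $B_V$ with probability at most $\zeta$.

For this $V$, put $e=|V-V^*|$. At each state, let $\bar p(\cdot|s)$ be the distribution $p(\cdot|s,a,o)$ that maximizes the expectation of $e$. By (2), $e\le\eta+\gamma\bar pe$ outside $B_V$.

By repeated use of (3), the likelihood ratio of a $\bar p$-path to a reference path from the same state has second moment at most $(1+\beta^2)^L\le e^{\beta^2L}$. The Cauchy–Schwarz inequality gives

$$\pi_L(s)^2\le e^{\beta^2L}\Pr[\text{a reference path from }s\text{ meets }B_V].$$

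Hence $\|\pi_L\|_\nu\le\epsilon/8$, and Lemma 5.1 gives $\|e\|_\nu\le\epsilon/4+\epsilon/2+\epsilon/4=\epsilon$. ■

**Corollary 5.3** *Fix $0<\epsilon\le1/500$ and let $\beta$ be a function of $H$. Realizable games with influence $\beta$ can be solved with a number of queries polynomial in $d$ and $H$ if and only if $\beta^2H=O(\log H)$ as $H\to\infty$.*

Sufficiency is Theorem 5.2. Necessity follows from Theorem 4.1 with $d=\lceil H^2\rceil$.

## 6 Efficient Planning When Players Take Turns

We now show that the simultaneous moves in the duels cannot be dispensed with. Call a game a *turn-taking opt-out game* if each player has two actions and every state is of one of two kinds:

- At an *agent state*, nothing depends on the opponent's action.
- At an *opponent state*, nothing depends on the agent's action, and the opponent's action affects only $\mathcal R$ and $P_h$.

The agent's influence is unrestricted. In the games of Theorem 4.1, every state other than a duel is of one of these kinds.

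Our algorithm builds on two ideas from TensorPlan (Weisz et al., 2021b): optimism, and multiplying the Bellman equations of the actions to get one polynomial equation. For an MDP these suffice. An opponent creates a new problem, since an optimistic candidate may satisfy the equation of an action that the opponent would never choose. We resolve this by searching for a state where the opponent's true choice can be certified.

At a state $s$, let $\mathcal R_i$, $c_i$ and $p_i$ be the reward, continuation probability and next-state distribution for action $i\in\{1,2\}$ of the player to move. Put

$$Q_{s,i}(V)=\mathcal R_i+\gamma c_i\,p_iV,\qquad f_{s,i}(V)=V(s)-Q_{s,i}(V).$$

The product $f_{s,1}f_{s,2}$ vanishes at $V^*$.

The algorithm keeps a list of polynomials of degree at most two in the weights, all intended to vanish at $V^*$. Let $Z$ be their common zero set in $\mathcal B$, and define the optimistic value and its error by

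$$U(s)=\max_{V\in Z}V(s),\qquad e=U-V^*.$$

At an agent state, let $\bar p(\cdot|s)=p_i$ for an action $i$ maximizing $Q_{s,i}(U)$. At an opponent state, let $\bar p(\cdot|s)=p_1=p_2$ and order the actions so that $c_1\ge c_2$. If $c_1>c_2$, let $t_s$ solve $\mathcal R_1+\gamma c_1t_s=\mathcal R_2+\gamma c_2t_s$. If $c_1=c_2$, order them so that $\mathcal R_1\le\mathcal R_2$, and let $t_s=\infty$. Action 1 is then a minimizer for $V$ when $\bar pV(s)\le t_s$, and action 2 is a minimizer when $\bar pV(s)\ge t_s$.

Let $f_s=f_{s,1}$ if $s$ is an opponent state with $\bar pU(s)\le t_s$, and let $f_s=f_{s,1}f_{s,2}$ otherwise. Each state receives a label $\Delta(s)$:

- The state is *informative* if $f_s$ does not vanish identically on $Z$. Then $\Delta(s)=\infty$.
- An opponent state that is not informative is *doubtful* if $\bar pU(s)>t_s$ and $f_{s,2}$ does not vanish identically on $Z$. Then $\Delta(s)=\bar pU(s)-t_s$.
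- At all other states, $\Delta(s)=0$.

Given $Z$, one query to $s$ determines both $\Delta(s)$ and $\bar p(\cdot|s)$.

**Lemma 6.1** *Suppose that $V^*\in Z$. Then $0\le e\le2$, and every state satisfies $f_s(V^*)=0$ and*

$$e(s)\le\gamma\max\{\Delta(s),\ \bar pe(s)\}.\tag{6}$$

*If $s$ is doubtful and $\bar pe(s)\le\Delta(s)$, then $f_{s,2}(V^*)=0$.*

**Proof:** The bounds on $e$ follow from $V^*\in Z\subseteq\mathcal B$. At an opponent state, $\bar pU(s)\le t_s$ implies $\bar pV^*(s)\le t_s$. Hence $f_s(V^*)=0$ in every case.

Inequality (6) is trivial at informative states. At any other state, each $V\in Z$ satisfies $V(s)=Q_{s,i}(V)\le Q_{s,i}(U)$ for some $i$. At an opponent state that is not doubtful, the definitions allow us to take $i$ to be a minimizer for $U$. So, at every state that is neither informative nor doubtful, $U(s)\le\mathcal TU(s)$ and

$$e(s)\le\mathcal TU(s)-\mathcal TV^*(s)\le\gamma\bar pe(s).$$

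The last step uses the action that is best for $U$ at an agent state, and the action that is best for $V^*$ at an opponent state.

At a doubtful state, $U(s)\le\max_iQ_{s,i}(U)=Q_{s,1}(U)$. If $\bar pV^*(s)\le t_s$, then $V^*(s)=Q_{s,1}(V^*)$, so $e(s)\le\gamma\bar pe(s)$. Otherwise,

$$V^*(s)\ge\mathcal R_2+\gamma c_2t_s=\mathcal R_1+\gamma c_1t_s,$$

so $e(s)\le\gamma\Delta(s)$. This proves (6). Finally, at a doubtful state, $\bar pe(s)\le\Delta(s)$ means that $\bar pV^*(s)\ge t_s$, so action 2 is optimal. ■

**Theorem 6.2** *Realizable turn-taking opt-out games can be solved with $\tilde O(d^2H^4/\epsilon^3)$ queries, whatever the agent's influence.*

**Proof:** Let

$$\eta=\frac{\epsilon}{10H},\quad L=\Big\lceil H\ln\frac1\eta\Big\rceil,\quad J=\frac3\eta\Big(\binom{d+2}2+1\Big),\quad K=\Big\lceil\frac{\ln(3J)}{\eta^2}\Big\rceil.$$

The procedure $\mathrm{Test}(\lambda,\tau)$ samples $K$ paths of $L$ states using $\bar p$, starting from the distribution $\lambda$. It returns a visited state with $\Delta>\tau$ if there is one, and otherwise *passes*.

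Say that a test *errs* if it passes although a path meets $\{\Delta>\tau\}$ with probability greater than $\eta^2$. Conditional on the past, this has probability at most $1/(3J)$. Suppose that $V^*\in Z$ and that a test passes without erring. By (6), $e\le\max\{\gamma\tau,\gamma\bar pe\}$ outside $\{\Delta>\tau\}$, so Lemma 5.1 gives

$$\|e\|_\lambda\le\gamma\tau+2\gamma^L+2\|\pi_L\|_\lambda\le\gamma\tau+4\eta.\tag{7}$$

The algorithm starts with an empty list and repeats the following phase.

1. Run $\mathrm{Test}(\nu,\epsilon/2)$. If it passes, output $U$ and stop. Otherwise let $s$ be the returned state.
2. If $s$ is informative, add $f_s$ to the list and end the phase.
3. Otherwise $s$ is doubtful. If $\Delta(s)\ge2$, add $f_{s,2}$ and end the phase.
4. Run $\mathrm{Test}(\bar p(\cdot|s),\Delta(s)+\eta)$. If it passes, add $f_{s,2}$ and end the phase. Otherwise replace $s$ by the returned state and go to step 2.

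If $Z$ ever becomes empty, the algorithm stops with an arbitrary output.

An added polynomial does not vanish identically on the current $Z$, so it is linearly independent of those already listed. There are thus at most $\binom{d+2}2+1$ phases. Each replacement in step 4 raises $\Delta(s)$ by more than $\eta$, so a phase has at most $2/\eta+2\le3/\eta$ tests. In total there are at most $J$ tests and $JKL=\tilde O(d^2H^4/\epsilon^3)$ queries. With probability at least $2/3$, no test errs.

In this event, we claim that $V^*$ remains in $Z$. Step 2 is justified by Lemma 6.1. So is step 3, since $\bar pe\le2$. If the test in step 4 passes, then (7) and $\Delta(s)>\epsilon/2$ give

$$\bar pe(s)\le\gamma\Delta(s)+5\eta=\gamma\Delta(s)+(1-\gamma)\frac\epsilon2\le\Delta(s),$$

and Lemma 6.1 applies again. The algorithm therefore stops in step 1, where (7) gives $\|U-V^*\|_\nu\le\epsilon/2+4\eta\le\epsilon$. ■

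## 7 Conclusions and Future Work

We have determined how far the assumption of an uncontrolled chain can be relaxed in opt-out games. For realizable games, small fixed accuracy and $d\ge H^2$, influence $\beta$ costs $\exp(\Theta(\beta^2H))$ queries, up to factors polynomial in $d$ and $H$. The contraction argument reaches influence of order $H^{-1/2}$, and no method with polynomial query complexity reaches beyond order $\sqrt{\log H/H}$. When each player has two actions and the opponent cannot steer, the exponential cost disappears if the players take turns.

Several questions remain. We have not optimized constants, and we do not determine the best dependence on $\epsilon$, or on $d$ when $d$ is much smaller than $(\beta^2H)^2$. Our upper bounds assume exact queries and exact realizability, and they do not give efficient computation. Finally, a unilateral exit in our duels ends the game with probability one half. It would be interesting to know whether the lower bound holds for two-action games in which every exit is final.
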